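# Completeness of Finite Model Finding for One-Way Systems, and a Dichotomy for Guarded Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite countermodel method (FCM) proves a safety property by finding a finite model of a first-order formula. Lisitsa showed that it is complete relative to regular model checking: it succeeds if the system has a regular inductive invariant. We study when this assumption can be dropped. First, FCM verifies every safe length-preserving regular system that is *one-way*, meaning that any prefix of a step can be performed alone, whatever lies to its right. The initial and bad sets may be arbitrary regular languages. The proof rests on a transposition theorem, valid for all length-preserving regular systems, which exchanges space and time in regular invariants. Safety of one-way systems is $\mathbf F_{\omega^\omega}$-complete, and their smallest countermodels admit no multiply-recursive size bound. Second, we classify linear arrays with upward-closed bad sets whose left and right guards come from classes of regular languages closed under quotients and inverse morphisms. FCM is complete in three explicit cases, and in all other cases safety is undecidable.

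## 1 Introduction

No algorithm decides safety for all parameterized systems, so a general verification method has to be judged by the classes of problems on which it is guaranteed to succeed. The finite countermodel method describes a system by a first-order formula from which every reachable configuration can be deduced. It then asks a generic model finder for a finite structure in which no bad configuration is marked as reachable.

Lisitsa [20] proved two *relative* completeness theorems for this method. On linear arrays of automata, FCM succeeds whenever monotonic abstraction does. On length-preserving regular systems, it succeeds whenever there is a regular set that contains the initial configurations, avoids the bad ones and is closed under transitions. Neither theorem tells us, from the form of a system, whether its hypothesis will be met.

Closure under transitions is missing from the printed statement of [20, Theorem 2], although the proof needs it. Without it, the complement of the bad set satisfies the hypothesis for every safe system. The statement would then assert *absolute* completeness: every safe system has a finite countermodel. This is false in general, because it would make safety decidable. In this paper we prove it for a large class of transducers and find its exact limits for guarded arrays.

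Section 2 defines the models. Among them are the one-way systems, which include all arrays where a process tests an arbitrary regular condition on the processes to its left. The case study in Section 3 shows that such arrays can simulate lossy channel systems and can have non-regular reachability sets.

In Section 4 we prove that a length-preserving regular system has a finite countermodel exactly when its space–time transpose has one (Theorem 1). We deduce that FCM is absolutely complete for one-way systems with arbitrary regular initial and bad sets (Theorem 2), and we determine the complexity of their safety problem (Theorem 3).

Section 5 treats arrays with upward-closed bad sets and guards on both sides, taken from classes closed under quotients and inverse morphisms. Theorem 4 lists the pairs of classes for which FCM is absolutely complete and shows that safety is undecidable for all others. Thus, for these families, FCM is complete whenever any algorithm is. In particular, this settles all 64 combinations of the six kinds of condition used in [20]. Section 6 discusses related work and Section 7 concludes.

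### 1.1 Preliminaries

We use standard notions of first-order logic, finite automata and recognition by finite monoids. We write $u\preceq v$ if $u$ is a not necessarily contiguous subword of $v$. The terms *upward closed* and *downward closed* refer to this order. A *quotient* of a language $L$ is a language $u^{-1}Lv^{-1}=\{w\mid uwv\in L\}$. The *mirror* of a language, relation or system is obtained by reversing all words.

A *lossy channel system* (LCS) [3] has finitely many locations and one FIFO channel, which is initially empty. Each transition leads from one location to another and either writes or reads one message from a finite alphabet. Messages may disappear from the channel at any time. Silent control steps are easily eliminated, and we allow them when constructing an LCS.

We rely on four published results.

**Fact 1** (Higman [18]). Every upward-closed or downward-closed language over a finite alphabet is regular.

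**Fact 2** (Ehrenfeucht, Haussler and Rozenberg [13]). Let $X\subseteq\Sigma^+$ be finite, and suppose that every sufficiently long word has a contiguous factor in $X$. Then insertion of words of $X$ generates a well quasi-order on $\Sigma^*$, and every language closed under these insertions is regular.

**Fact 3** ([8, 27]; see [26]). Reachability of a location in an LCS is complete for the hyper-Ackermannian complexity class $\mathbf F_{\omega^\omega}$. In particular, it cannot be decided in multiply-recursive time.

**Fact 4** (Minsky [24]). Reachability of a location in a two-counter machine started with zero counters is undecidable.

## 2 Regular systems and linear arrays of automata

An *instance* $\mathcal S=(\mathit{Init},r,\mathit{Bad})$ over a finite alphabet $\Sigma$ is given by

- a finite automaton $(P,\delta_P,p_0,F_P)$ for the set $\mathit{Init}$ of initial configurations;
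- a finite automaton $(B,\delta_B,b_0,F_B)$ for the set $\mathit{Bad}$ of bad configurations;
- a transducer $(S,\delta_S,s_0,F_S)$, with $\delta_S\subseteq S\times\Sigma\times\Sigma\times S$, for the length-preserving transition relation $r$.

All three may be nondeterministic, and $\Sigma,P,B,S$ are disjoint. The verification problem is the following.

> *Given:* an instance $\mathcal S$.
>
> *Question:* is $\mathcal S$ *safe*, that is, does $r^*(\mathit{Init})\cap\mathit{Bad}=\emptyset$ hold?

By an *invariant* we always mean a set $I$ with
$$\mathit{Init}\subseteq I,\qquad r(I)\subseteq I,\qquad I\cap\mathit{Bad}=\emptyset .$$
Adding the identity relation $\mathrm{id}$ to $r$ changes neither safety nor the invariants.

**Definition 1.** The relation $r$ is *left-to-right* if
$$(uv,u'v')\in r\ \text{ and }\ |u|=|u'|\quad\text{imply}\quad (uz,u'z)\in r\cup\mathrm{id}\ \text{ for all }z\in\Sigma^*.$$
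An instance is *one-way* if $r$ or its mirror is left-to-right.

One step of a one-way system may change unboundedly many positions. An example is an unreliable broadcast: a sender changes state, and an arbitrary subset of the processes on its right react.

A *guarded array* has a finite set $Q$ of local states and finitely many rules $(L,q\to q',R)$, where the *guards* $L,R\subseteq Q^*$ are regular. Such a rule allows the steps
$$uqv\to uq'v\qquad (u\in L,\ v\in R).$$
A transducer for this relation can be built in polynomial time from automata for the guards. If every right guard is $Q^*$, the relation is left-to-right. Indeed, a prefix of a step either changes nothing or contains the moving process together with its whole left context.

The arrays of [1, 20] have unconditional rules and rules $\mathcal G:q\to q'$, where $\mathcal G$ is one of six kinds of condition on a set $J\subseteq Q$.

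- The conditions $\forall_LJ$, $\forall_RJ$ and $\forall_{LR}J$ stand for the guard pairs $(J^*,Q^*)$, $(Q^*,J^*)$ and $(J^*,J^*)$.
- The conditions $\exists_LJ$ and $\exists_RJ$ stand for $(Q^*JQ^*,Q^*)$ and $(Q^*,Q^*JQ^*)$.
- A rule with $\exists_{LR}J$ abbreviates two rules, one with $\exists_LJ$ and one with $\exists_RJ$.

## 3 Case study

### 3.1 A lossy channel in a left-looking array

Fix an LCS with initial location $\ell_0$. Call a sequence of transitions $t_1\dots t_n$ *feasible* if it is a path from $\ell_0$ and there is a strictly increasing map $\mu$, from the indices of reads to the indices of writes, such that $\mu(i)<i$ and $t_{\mu(i)}$ writes the message that $t_i$ reads.

The feasible sequences are exactly the transition sequences of runs. A run determines such a map. Conversely, given $\mu$, one obtains a run by losing each unmatched message as soon as it is written.

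We build an array in which process $i$ performs transition $t_i$. Its states are $q_0$ and, for each transition $t$, the states $t^1,\dots,t^5,t^M,t^C,t^D$. A process displays its message in $t^M$, displays its target location in $t^C$, and is done in $t^D$. Define the following sets.

- $\mathit{Msg}(m)$ consists of the states $t^M$ such that $t$ writes $m$.
- $\mathit{Ctl}$ consists of all states $t^C$, and $\mathit{Ctl}(\ell)$ of those for which $t$ ends in $\ell$.
- $\mathit{Done}$ consists of all states $t^D$.
- $\mathit{Free}$ consists of all states other than $q_0$ and the states $t^1,t^2$.

The initial set is $q_0^*$. For a transition $t$ starting in $\ell$, the rules are:

1. $q_0\to t^3$, if $t$ is a write;
2. $\forall_L\mathit{Free}:q_0\to t^1$, $\ \exists_L\mathit{Msg}(m):t^1\to t^2$ and $\exists_L\mathit{Ctl}:t^2\to t^3$, if $t$ reads $m$;
3. $\forall_L(\mathit{Ctl}\cup\mathit{Done}):t^3\to t^4$;
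4. $\exists_L\mathit{Ctl}(\ell):t^4\to t^5$, and also $\forall_L\emptyset:t^4\to t^5$ if $\ell=\ell_0$;
5. $\forall_L\mathit{Done}:t^5\to t^M$, and the unconditional rules $t^M\to t^C$ and $t^C\to t^D$.

### 3.2 Reachable configurations

**Proposition 1 (adequacy of the simulation).** *If process $n$ is in $\mathit{Done}$ in a reachable configuration, then the configuration begins with $t_1^D\dots t_n^D$ for a feasible sequence $t_1\dots t_n$. Conversely, for every feasible sequence, $t_1^D\dots t_n^D$ is reachable by a run in which each existential test has exactly one witness.*

**Proof.** By rule 5, a process starts displaying only when all processes to its left are done. Hence the configuration begins with some word $t_1^D\dots t_n^D$. Moreover, the periods $M_i$ and $C_i$ that process $i$ spends in $t_i^M$ and $t_i^C$ are disjoint and occur in the order $M_1,C_1,M_2,C_2,\dots$

Process 1 can pass rule 4 only if $t_1$ starts in $\ell_0$. When a process $i>1$ passes rule 3, process $i-1$ has already started displaying, so processes $1,\dots,i-2$ are done. The witness that process $i$ uses in rule 4 is therefore process $i-1$. Thus $t_1\dots t_n$ is a path from $\ell_0$.

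For a read $t_i$, let $\mu(i)<i$ be the witness of its $\mathit{Msg}$ test, and let $\nu(i)$ be the witness of its subsequent $\mathit{Ctl}$ test in rule 2. The order of the periods gives $\nu(i)\ge\mu(i)$. A reading process $i'>i$ leaves $q_0$ only after process $i$ has performed both tests. So a moment of $M_{\mu(i')}$ comes after a moment of $C_{\nu(i)}$, and $\mu(i')>\nu(i)\ge\mu(i)$. The sequence is feasible.

For the converse, take $n$ processes and move each writing process $i$ to $t_i^3$. Process 1 is a writer and can continue to $t_1^5$. Now perform stages $j=1,\dots,n$. At the start of stage $j$, process $j$ is in $t_j^5$ and all earlier processes are done.

- Process $j$ enters $t_j^M$. If $j=\mu(i)$, process $i$ moves to $t_i^1$ and then to $t_i^2$. This is allowed because $\mu$ is strictly increasing, so all readers to the left of $i$ entered $\mathit{Free}$ in earlier stages.
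- Process $j$ enters $t_j^C$. The reader $i$, if there is one, moves to $t_i^3$.
- If $j<n$, process $j+1$ is now in $t_{j+1}^3$, since it is a writer or $\mu(j+1)\le j$. It takes rules 3 and 4.
- Process $j$ enters $t_j^D$.

Process $j$ is the only witness of each existential test in stage $j$. $\Box$

For example, take one location with a loop $t$ writing $m$ and a loop $u$ reading $m$. Then $(t^D)^i(u^D)^j$ is reachable exactly when $j\le i$. So the reachability set of a one-way system need not be regular, and a completeness proof has to find its invariant elsewhere.

## 4 Completeness for one-way systems

### 4.1 First-order encoding

We use the encoding of [20, Section 5.1] unchanged. It has a binary function symbol $*$, a constant $e$, and a constant for each element of $\Sigma\cup P\cup B\cup S$. The formula $\Phi$ is the conjunction of the universal closures of:

1. $(x*y)*z=x*(y*z)$;
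2. $T^{(3)}(p,e,p)$ for $p\in P\cup B$, and $T^{(3)}(p,a,p')$ for $(p,a,p')\in\delta_P\cup\delta_B$;
3. $T^{(3)}(x,y,z)\wedge T^{(3)}(z,v,w)\to T^{(3)}(x,y*v,w)$;
4. $\bigvee_{f\in F_P}T^{(3)}(p_0,x,f)\to\mathsf{Init}(x)$ and $\bigvee_{f\in F_B}T^{(3)}(b_0,x,f)\to\mathsf{Bad}(x)$;
5. $T^{(4)}(x,e,e,x)$, and $T^{(4)}(s,a,a',s')$ for $(s,a,a',s')\in\delta_S$;
6. $T^{(4)}(x,y,z,v)\wedge T^{(4)}(v,y',z',w)\to T^{(4)}(x,y*y',z*z',w)$;
7. $\mathsf{Trans}(x,y)\leftrightarrow\bigvee_{f\in F_S}T^{(4)}(s_0,x,y,f)$;
8. $\mathsf{Init}(x)\to\mathsf R(x)$ and $\mathsf R(x)\wedge\mathsf{Trans}(x,y)\to\mathsf R(y)$.

A *countermodel* for $\mathcal S$ is a model of $\Phi\wedge\neg\exists x\,(\mathsf R(x)\wedge\mathsf{Bad}(x))$. The next proposition is the relative completeness theorem of [20] together with its well-known converse. We include the proof because the hypothesis has been corrected.

**Proposition 2 (countermodels and invariants).** *An instance has a finite countermodel if and only if it has a regular invariant.*

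**Proof.** Let $t_w$ be the product of the letters of $w$, with $t_\varepsilon=e$. Given a finite countermodel, let $I$ be the set of words $w$ for which $\mathsf R(t_w)$ holds. A finite automaton can evaluate $t_w$, so $I$ is regular. Clauses 1–7 yield $\mathsf{Init}(t_w)$ for $w\in\mathit{Init}$, $\mathsf{Bad}(t_w)$ for $w\in\mathit{Bad}$, and $\mathsf{Trans}(t_u,t_v)$ for $(u,v)\in r$. By clause 8 and the negated goal, $I$ is an invariant.

Conversely, let $I$ be an invariant recognized by a morphism $h$ onto a finite monoid $M$. Take as domain the disjoint union of $M,P,B,S$ and $\{0\}$. Interpret $*$ as the product of $M$, with value $0$ if either argument is outside $M$. This operation is associative. Interpret $a\in\Sigma$ by $h(a)$, the constant $e$ by $1$, and states by themselves.

Let $T^{(3)}$ consist of the triples $(p,h(w),p')$ such that $w$ labels a path from $p$ to $p'$. Let $T^{(4)}$ consist of all tuples $(x,1,1,x)$ and the tuples $(s,h(u),h(v),s')$ such that $(u,v)$ labels a path from $s$ to $s'$. Interpret $\mathsf{Init},\mathsf{Bad},\mathsf{Trans},\mathsf R$ by the images under $h$ of $\mathit{Init},\mathit{Bad},r,I$. Clauses 1–7 hold by construction. Clause 8 and the negated goal hold because $I$ is an invariant and $h(w)\in h(I)$ implies $w\in I$. $\Box$

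**Remark 1.** For arrays with the six kinds of condition, [20, Section 4.1] gives a second, direct encoding. Proposition 2 holds for it too. The first half of the proof is the same. For the second half, take $M$ as the domain and interpret the predicates $\mathit{In},P^J,R$ of that encoding by $h(q_0^*),h(J^*),h(I)$. Since $h$ is onto, an assignment satisfying the premise of a transition clause lifts to a step from a word of $I$. An assignment satisfying the goal would lift to a bad word of $I$. Our results on these arrays therefore hold for both encodings.

We say that FCM is *complete* for a class of instances if every safe instance in the class has a finite countermodel. Safety is then decidable for the class, by searching in parallel for a countermodel and for a run to a bad configuration.

### 4.2 From configurations to columns

Write a run as a table with one configuration per row. At the boundary between two adjacent positions, record the state of the automaton for $\mathit{Init}$, then the state of the transducer in each step, and finally the state of the automaton for $\mathit{Bad}$.

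Accordingly, a *column* is a word of $PS^*B$, and a *half-column* is a word of $PS^*$. For half-columns $x=ps_1\dots s_k$ and $x'=p's'_1\dots s'_k$, write $x\overset{a}{\Rightarrow}x'$ if there are letters $a_0,\dots,a_k$ with $a_k=a$ and
$$(p,a_0,p')\in\delta_P,\qquad (s_j,a_{j-1},a_j,s'_j)\in\delta_S\quad(1\le j\le k).\tag{1}$$
The *transpose* $\mathcal S^\top$ is the instance over $P\cup S\cup B$ with
$$\mathit{Init}^\top=p_0s_0^*b_0,\qquad \mathit{Bad}^\top=F_PF_S^*F_B,$$
$$r^\top=\{(xb,x'b')\mid x\overset{a}{\Rightarrow}x'\text{ and }(b,a,b')\in\delta_B\text{ for some }a\}.$$
The relation $r^\top$ is recognized by a transducer that keeps the current letter $a_j$ in its state.

The instance $\mathcal S$ is safe if and only if $\mathcal S^\top$ is safe. Indeed, consider a $k$-step run from $\mathit{Init}$ to $\mathit{Bad}$ on words of length $n$, together with the accepting paths that justify it. Read by columns, the same table is an $n$-step run from $\mathit{Init}^\top$ to $\mathit{Bad}^\top$ on words of length $k+2$, and conversely. Transposition also preserves the existence of a finite proof of safety.

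**Theorem 1 (transposition).** *Let $\mathcal S$ be any instance. If one of $\mathcal S$ and $\mathcal S^\top$ has an invariant recognized by a complete deterministic automaton with $N$ states, then the other has an invariant recognized by a nondeterministic automaton with at most $N+2$ states. Hence $\mathcal S$ has a finite countermodel if and only if $\mathcal S^\top$ has one.*

**Proof.** In both directions, $\langle x\rangle$ denotes the state of the given deterministic automaton after reading $x$, and $d\cdot c$ denotes the successor of state $d$ under letter $c$. The constructed automata may have several initial states.

*From columns to configurations.* Let $C$ be the given invariant of $\mathcal S^\top$. Define an automaton over $\Sigma$ whose states are the $\langle x\rangle$ for half-columns $x$.

- It has an $a$-transition from $\langle x\rangle$ to $\langle x'\rangle$ whenever $x\overset{a}{\Rightarrow}x'$.
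- Its initial states are the $\langle x\rangle$ with $x\in p_0s_0^*$.
- Its final states are the $\langle x\rangle$ with $x\in F_PF_S^*$.

Let $I$ be its language. Taking $k=0$ in (1) shows that $\mathit{Init}\subseteq I$. For the other two conditions, fix an accepting path $d_0,\dots,d_n$ on a word $w=c_1\dots c_n$. For each $i$ choose half-columns $x_i\overset{c_i}{\Rightarrow}y_i$ with $\langle x_i\rangle=d_{i-1}$ and $\langle y_i\rangle=d_i$. Their lengths may depend on $i$.

Suppose the transducer accepts $(w,c'_1\dots c'_n)$ along the states $s_0,\dots,s_n$. By (1),
$$x_is_{i-1}\overset{c'_i}{\Rightarrow}y_is_i .$$
So $d_0\cdot s_0,\dots,d_n\cdot s_n$ is a path on $c'_1\dots c'_n$. Its first state is initial, and its last state is final because $s_n\in F_S$. Hence $r(I)\subseteq I$.

Suppose next that $w\in\mathit{Bad}$, with accepting path $b_0,\dots,b_n$. We claim that every $d_i\cdot b_i$ is an accepting state of the automaton for $C$. For $i=0$ this follows from $\mathit{Init}^\top\subseteq C$. If it holds for $i-1$, then $x_ib_{i-1}\in C$. Since $(x_ib_{i-1},y_ib_i)\in r^\top$, we get $y_ib_i\in C$, which is the claim for $i$. Finally, $d_n=\langle x\rangle$ for some $x\in F_PF_S^*$. Then $xb_n\in C\cap\mathit{Bad}^\top$, a contradiction.

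*From configurations to columns.* Let $I$ be the given invariant of $\mathcal S$. Take the states $\langle u\rangle$ for $u\in\Sigma^*$, a new initial state $\mathit{in}$ and a new final state $\mathit{out}$. Add the following transitions:

- $\mathit{in}\xrightarrow{p}\langle u\rangle$ whenever $u$ labels a path from $p_0$ to $p$;
- $\langle u\rangle\xrightarrow{s}\langle v\rangle$ whenever $(u,v)$ labels a path from $s_0$ to $s$;
- $\langle u\rangle\xrightarrow{b}\mathit{out}$ whenever $u$ labels a path from $b_0$ to $b$.

Let $C$ be the language of this automaton. Taking $u=v=\varepsilon$ gives $\mathit{Init}^\top\subseteq C$.

Let $\mathit{in},d_0,\dots,d_k,\mathit{out}$ be a path accepting a column. Consider an $r^\top$-step from that column, justified by letters $a_0,\dots,a_k$. Appending these letters to the words that justify the transitions shows that $\mathit{in},d_0\cdot a_0,\dots,d_k\cdot a_k,\mathit{out}$ accepts the successor column. So $r^\top(C)\subseteq C$.

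Suppose the column accepted along $d_0,\dots,d_k$ lies in $\mathit{Bad}^\top$. Then $d_0$ is accepting for $I$, since $\mathit{Init}\subseteq I$. Each following $d_j$ is accepting, since $r(I)\subseteq I$. But $d_k=\langle u\rangle$ for some $u\in\mathit{Bad}$, a contradiction.

The last assertion follows from Proposition 2. $\Box$

### 4.3 Absolute completeness

**Theorem 2 (absolute completeness).** *A one-way instance, with arbitrary regular sets $\mathit{Init}$ and $\mathit{Bad}$, is safe if and only if it has a finite countermodel.*

**Proof.** A finite countermodel implies safety by Proposition 2. For the converse it suffices to find a regular invariant. By mirror symmetry we may assume that $r$ is left-to-right.

We first normalize the transducer. Delete every transition whose target cannot reach a final state. Add a state $\iota$ to $S$, and add transitions $(s,a,a,\iota)$ for all letters $a$ and all states $s$, including $\iota$. Make every state final.

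The new transducer accepts the identity pairs and the pairs $(uz,u'z)$ for which $(u,u')$ is a prefix of a pair in $r$, and nothing else. By Definition 1 it recognizes exactly $r\cup\mathrm{id}$, so the invariants are unchanged. Form $\mathcal S^\top$ from this transducer. Then $\mathit{Bad}^\top=F_PS^*F_B$.

**Lemma 1.** *If $(x,x')\in r^\top$ and $y$ is a column with $x\preceq y$, then $(y,y')\in r^\top$ for some column $y'$ with $x'\preceq y'$.*

To see this, note that $y$ arises from $x$ by inserting states of $S$. At the old positions, keep the transitions that justify $(x,x')$. At an inserted state $s$, use $(s,a,a,\iota)$, where $a$ is the current letter in (1). The result $y'$ is $x'$ with copies of $\iota$ inserted. This proves the lemma.

Let $U$ be the set of columns from which $\mathit{Bad}^\top$ is reachable under $r^\top$. The set $\mathit{Bad}^\top$ is upward closed within $PS^*B$. By Lemma 1 and induction on the length of a run, so is $U$. Thus $U$ is the intersection of its upward closure with $PS^*B$, and it is regular by Fact 1.

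If $\mathcal S$ is safe, then so is $\mathcal S^\top$, and $PS^*B\setminus U$ is a regular invariant of $\mathcal S^\top$. Theorem 1 turns it into a regular invariant of $\mathcal S$. $\Box$

Normalization and transposition occur only in the proof. The model finder receives the original formula $\Phi$. The hypothesis is also effective: $r$ is left-to-right exactly when the normalized transducer recognizes $r\cup\mathrm{id}$, which is an equivalence test for finite automata.

**Remark 2.** Definition 1 combines closure under taking prefixes with closure under appending a pair $(z,z)$. Neither suffices alone. Given any instance, append an end marker $\dashv$ to all configurations. Closing the relation $\{(u{\dashv},v{\dashv})\mid(u,v)\in r\}$ under just one of the two operations does not change its action on $\Sigma^*{\dashv}$. So either closure property alone leaves safety undecidable.

**Remark 3.** Monotonic abstraction [1], which allows processes to be deleted before a step, is incomplete for one-way arrays. Take the rules
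$$q_0\to a,\qquad \exists_L\{a\}:q_0\to b,\qquad \forall_L\{q_0\}:b\to\mathit{bad}.$$
From $q_0^*$ no process reaches $\mathit{bad}$, since every $b$ keeps an $a$ on its left. The abstraction reaches $ab$, deletes $a$, and reports a violation.

### 4.4 Complexity and the size of countermodels

**Theorem 3 (complexity).** *Safety of one-way instances is $\mathbf F_{\omega^\omega}$-complete. Hardness holds already for arrays using only $\forall_L$ and $\exists_L$ conditions, with $\mathit{Init}=q_0^*$ and upward-closed $\mathit{Bad}$. For safe arrays of this kind, the size of the smallest countermodel is not bounded by any multiply-recursive function of the size of the instance.*

**Proof.** The class $\mathbf F_{\omega^\omega}$ is closed under complement, so we may consider unsafety.

For hardness, take an LCS and a location $\ell_f\ne\ell_0$. Use the array of Section 3, and call a configuration bad if it contains a state $t^D$ with $t$ ending in $\ell_f$. By Proposition 1, the array is unsafe exactly when $\ell_f$ is reachable. Now apply Fact 3.

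For the upper bound, mirror the instance if necessary and normalize it as in Theorem 2. We simulate $\mathcal S^\top$ by an LCS of polynomial size. A column $ps_1\dots s_kb$ is represented by keeping $p,b$ in the control and $s_1\dots s_k\#$ in the channel. The LCS first produces an arbitrary column of $\mathit{Init}^\top$. It then performs passes of the following form.

1. Choose $(p,a,p')\in\delta_P$, replace $p$ by $p'$ and remember $a$.
2. Repeatedly read some $s$, choose $(s,a,a',s')\in\delta_S$, write $s'$ and replace $a$ by $a'$.
3. Read $\#$, write $\#$, choose $(b,a,b')\in\delta_B$ and replace $b$ by $b'$.

Before or after any pass it may enter its target location, provided that $p\in F_P$ and $b\in F_B$.

Without losses, the passes are exactly the steps of $r^\top$. If $\#$ is lost, no further pass is completed. Any completed pass performs an $r^\top$-step from a column that is a subword of the previously written column. By Lemma 1 and induction, every completely written column is a subword of a reachable column of $\mathcal S^\top$. Membership in $\mathit{Bad}^\top$ depends only on $p$ and $b$. Hence the target is reachable exactly when $\mathcal S$ is unsafe, and Fact 3 gives the upper bound.

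Finally, suppose there were a multiply-recursive bound on the smallest countermodels. Testing all structures up to that size would decide safety of these arrays in multiply-recursive time. By the polynomial reduction in the hardness proof, this contradicts Fact 3. $\Box$

## 5 A dichotomy for guarded arrays

### 5.1 Classes of guards

A *guard class* is a class of regular languages, over arbitrary finite alphabets, that contains every language $\Gamma^*$ and is closed under quotients and inverse monoid morphisms. Erasing morphisms are allowed, and no Boolean closure is required. The class is *trivial* if it contains only languages of the form $\emptyset$ or $\Gamma^*$.

The languages $J^*$ together with $\emptyset$ form a guard class. So do the languages $\Gamma^*J\Gamma^*$ together with $\Gamma^*$. Every variety or positive variety of regular languages is also a guard class.

For guard classes $\mathcal L$ and $\mathcal R$, an *$(\mathcal L,\mathcal R)$-instance* consists of an array with left guards in $\mathcal L$ and right guards in $\mathcal R$, a regular set $\mathit{Init}$, and an upward-closed set $\mathit{Bad}$.

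Call a language $L$ *open* if, whenever $uv\in L$, every word $z$ has a power $z^k$ with $k\ge1$ and $uz^kv\in L$. The condition comes from Pin's study of the pro-group topology [25], but we use no topology. Upward-closed languages are open. So are modular counting conditions and, more generally, languages recognized by finite groups.

### 5.2 Two complete cases with two-sided guards

**Proposition 3 (downward-closed guards).** *If all guards of an array are downward closed and $\mathit{Init}$ is regular, then the reachability set is regular. Hence FCM is complete for such arrays, with any regular set $\mathit{Bad}$.*

**Proof.** For $f\in F_P$, let $W_f$ be the regular set of words
$$(p_0,q_1,p_1)(p_1,q_2,p_2)\cdots(p_{n-1},q_n,p_n)$$
over $P\times Q\times P$ with $p_n=f$. It contains the empty word when $f=p_0$. Let $Y_f\subseteq W_f$ consist of those words for which $q_1\dots q_n$ is reachable from some $c_1\dots c_n$ with $(p_{i-1},c_i,p_i)\in\delta_P$ for all $i$.

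Suppose that $y\in Y_f$, $y'\preceq y$ and $y'\in W_f$. Restrict a run witnessing $y\in Y_f$ to the positions retained in $y'$. Every step of a retained process is still allowed, because the guards are downward closed. Every retained initial letter still labels its transition in $\delta_P$. Hence $y'\in Y_f$.

So $Y_f$ is the intersection of its downward closure with $W_f$, and it is regular by Fact 1. The reachability set is the projection of $\bigcup_f Y_f$ to $Q^*$. For a safe instance it is a regular invariant. $\Box$

**Proposition 4 (open guards).** *FCM is complete for arrays with open guards, regular $\mathit{Init}$ and upward-closed $\mathit{Bad}$.*

**Proof.** Let $h$ be a morphism from $Q^*$ to a finite monoid that recognizes all guards of the array. In a word, colour each pair of cut points by the image under $h$ of the factor between them. The colour of a monochromatic triangle is idempotent. By Ramsey's theorem, there is thus an $N$ such that every word of length $N$ has a nonempty factor with idempotent image. The set $X$ of nonempty words of length at most $N$ with idempotent image therefore satisfies the hypothesis of Fact 2.

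Let $L$ be a guard, $uv\in L$ and $z\in X$. Then $uz^kv\in L$ for some $k\ge1$. Since $h(z^k)=h(z)$, also $uzv\in L$. Consequently, inserting a motionless block $z$ at a fixed place in every configuration of a run gives another run. If the first run ends in $\mathit{Bad}$, so does the second.

The set of configurations that can reach $\mathit{Bad}$ is thus closed under insertion of words of $X$, and it is regular by Fact 2. For a safe instance its complement is a regular invariant. $\Box$

### 5.3 Undecidability

One construction covers all remaining cases. It must work with a very weak existence test, whose outcome is unspecified when there are two or more witnesses.

**Proposition 5 (undecidability).** *Suppose that for every $Q$ and $J\subseteq Q$ we can effectively form conditions $\mathrm{none}(J)$ and $\mathrm{some}(J)$ with the following properties.*

- *Either $\mathrm{none}(J)$ is always $\forall_L(Q\setminus J)$, or it is always $\forall_{LR}(Q\setminus J)$.*
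- *The condition $\mathrm{some}(J)$ fails if no other process is in $J$. It holds if exactly one other process is in $J$ and that process is on the right.*

*Then safety is undecidable for arrays using these conditions, even with $\mathit{Init}=q_0^*$ and $\mathit{Bad}=Q^*\,\mathit{bad}\,Q^*$ for a single state $\mathit{bad}$.*

**Proof.** Take a two-counter machine with initial location $\ell_0$ and target $\ell_f$. Counter $j$ will be represented by the number of processes in a state $c_j$. We regard an increment or decrement as a *transfer* $t=(\ell,\alpha,\beta,\ell')$ of one process from $\alpha$ to $\beta$, where $(\alpha,\beta)$ is $(\mathit{pool},c_j)$ or $(c_j,\mathit{pool})$. A decrement blocks at zero. The remaining instructions are zero tests.

Besides $q_0$, the array has states for three roles.

- The *controller* states form the set $K$ of all locations and all $t^1,t^2,t^3$, for transfers $t$.
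- The *worker* states are $\mathit{pool},c_1,c_2$ and all $t^a,t^b,t^c$.
- The *monitor* states are $\mathit{idle},\mathit{ack},\mathit{bad}$.

A process becomes a controller by the rule $\mathrm{none}(K\cup\{q_0\}):q_0\to\ell_0$. The rules $q_0\to\mathit{pool}$ and $q_0\to\mathit{idle}$ carry the same condition if $\mathrm{none}$ means $\forall_L$, and no condition if it means $\forall_{LR}$. No rule changes a role once it has been chosen.

A zero test of counter $j$ from $\ell$ to $\ell'$ gives the rule $\mathrm{none}(\{c_j\}):\ell\to\ell'$. The target gives the rule $\mathrm{some}(\{\ell_f\}):\mathit{idle}\to\mathit{bad}$. A transfer $t=(\ell,\alpha,\beta,\ell')$ gives ten rules.

| | Role | Condition | Move |
|---|---|---|---|
| 1 | controller | | $\ell\to t^1$ |
| 2 | worker | $\mathrm{some}(\{t^1\})$ | $\alpha\to t^a$ |
| 3 | controller | | $t^1\to t^2$ |
| 4 | worker | $\mathrm{some}(\{t^2\})$ | $t^a\to t^b$ |
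| 5 | worker | $\mathrm{none}(\{t^a,t^b,t^c\})$ | $t^b\to t^c$ |
| 6 | monitor | $\mathrm{some}(\{t^c\})$ | $\mathit{idle}\to\mathit{ack}$ |
| 7 | controller | $\mathrm{none}(\{t^a,t^b,\mathit{idle}\})$ | $t^2\to t^3$ |
| 8 | worker | $\mathrm{some}(\{t^3\})$ | $t^c\to\beta$ |
| 9 | monitor | $\mathrm{some}(\{t^3\})$ | $\mathit{ack}\to\mathit{idle}$ |
| 10 | controller | $\mathrm{none}(\{t^c,\mathit{ack}\})$ | $t^3\to\ell'$ |

Suppose the machine reaches $\ell_f$ in $n$ steps. By choosing roles from left to right, the array reaches $\mathit{idle}\,\mathit{pool}^n\,\ell_0$. It simulates each transfer by rules 1–10 in this order, using one worker, and each zero test by its rule. Finally the monitor enters $\mathit{bad}$. Every $\mathrm{none}$ test in this run holds on both sides. Every $\mathrm{some}$ test has exactly one witness, which is on the right.

Conversely, consider a run up to the first step that produces $\mathit{bad}$. Some process $C$ becomes a controller, and $C$ is in $K\cup\{q_0\}$ throughout. Look at the moment when $C$ leaves $q_0$.

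- In the $\forall_{LR}$ case, all other processes are already workers or monitors.
- In the $\forall_L$ case, this holds for all processes to the left of $C$. Those to its right are blocked by $C$ and stay in $q_0$ throughout the run.

In both cases $C$ is the only controller, no role is chosen later, and the $\mathrm{none}$ tests of $C$ cover all workers and monitors. There is at least one monitor, since $\mathit{bad}$ is produced. At this moment all workers are in $\mathit{pool}$ and all monitors are idle, because no process has yet been in $K$ or in a state $t^c$.

We claim that whenever $C$ is in a location $\ell$ before the last step, the following hold:

- all workers are in $\{\mathit{pool},c_1,c_2\}$ and all monitors are idle;
- the location $\ell$, with the numbers of workers in $c_1$ and $c_2$, is a reachable configuration of the machine.

This is true at the start. In such a configuration no process other than $C$ can move, except into $\mathit{bad}$. Zero tests clearly preserve the claim. Consider a completed passage of $C$ through $t^1,t^2,t^3$ to $\ell'$.

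While $C$ is in $t^1$, the other processes can use only rule 2. Let $Y$ be the set of workers that do so.

While $C$ is in $t^2$, the other processes can use only rules 4–6. The members of $Y$ stay in $\{t^a,t^b,t^c\}$, so only the leftmost member can pass rule 5. Rule 7 requires all members of $Y$ to have passed it, so $|Y|\le1$. Rule 7 also requires a monitor to have used rule 6, so $|Y|\ge1$.

While $C$ is in $t^3$, the other processes can use only rules 6, 8 and 9. Rule 10 requires the single member of $Y$ to be in $\beta$ and all monitors to be idle. So exactly one worker has moved from $\alpha$ to $\beta$, which proves the claim.

The last step requires $C$ to be in $\ell_f$. Hence the machine reaches $\ell_f$, and Fact 4 completes the proof. $\Box$

### 5.4 The classification

**Theorem 4 (dichotomy).** *For guard classes $\mathcal L$ and $\mathcal R$, the following are equivalent.*

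1. *FCM is complete for $(\mathcal L,\mathcal R)$-instances.*
2. *Safety is decidable for $(\mathcal L,\mathcal R)$-instances.*
3. *At least one of these conditions holds:*
   - *(a) $\mathcal L$ or $\mathcal R$ is trivial;*
   - *(b) every language in $\mathcal L\cup\mathcal R$ is downward closed;*
   - *(c) every language in $\mathcal L\cup\mathcal R$ is open.*

*The equivalence remains true if we allow only $\mathit{Init}=q_0^*$. If (a) holds while (b) and (c) fail, safety is $\mathbf F_{\omega^\omega}$-complete.*

**Proof.** Statement 3 implies statement 1 by Theorem 2 and Propositions 3 and 4. We noted in Section 4.1 that 1 implies 2. To show that 2 implies 3, we first extract tests from guards.

Suppose a guard class contains a language $L$ that is not open. Choose words with $uv\in L$ and $uz^kv\notin L$ for all $k\ge1$. Given $J\subseteq Q$, let the morphism $g$ send the letters of $J$ to $z$ and erase the others. Then the class contains
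$$g^{-1}(u^{-1}Lv^{-1})=(Q\setminus J)^*.\tag{2}$$

Suppose a guard class contains a language $L$ that is not downward closed. Then $uav\in L$ and $uv\notin L$ for some words $u,v$ and some letter $a$. Let $g$ send the letters of $J$ to $a$ and erase the others. The class contains
$$E_J=g^{-1}(u^{-1}Lv^{-1}).\tag{3}$$
This language excludes all words with no letter from $J$, and includes all words with exactly one occurrence of such a letter. For fixed $L$, both constructions take polynomial time.

Now assume that (a), (b) and (c) all fail. A nonempty language that is both downward closed and open contains $\varepsilon$, hence a positive power of every word, and hence every word. So each of the two nontrivial classes has at least one of two defects: a member that is not open, or a member that is not downward closed. Since (b) and (c) fail, each defect occurs in at least one class. It follows that one class has the first defect and the other class has the second.

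By mirror symmetry, assume that $\mathcal L$ has the first defect and $\mathcal R$ the second. Use (2) as a left guard for $\mathrm{none}(J)$ and (3) as a right guard for $\mathrm{some}(J)$. Proposition 5 shows that safety is undecidable, already for $\mathit{Init}=q_0^*$.

For the last assertion, assume by symmetry that $\mathcal R$ is trivial. Then $\mathcal L$ has both defects. In the array of Section 3, express the universal conditions by (2), and replace each $\exists_LJ$ by the left guard $E_J$. This adds no runs and preserves all runs whose existential tests have unique witnesses. By Proposition 1, the hardness proof of Theorem 3 still applies. Theorem 3 also gives the upper bound. $\Box$

**Corollary 1 (the six kinds of condition).** *Let $G\subseteq\{\forall_L,\forall_R,\forall_{LR},\exists_L,\exists_R,\exists_{LR}\}$. Consider arrays whose conditions are of the kinds in $G$, with $\mathit{Init}=q_0^*$ and upward-closed $\mathit{Bad}$. FCM is complete for them if $G$ is contained in one of*
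$$\{\forall_L,\exists_L\},\qquad\{\forall_R,\exists_R\},\qquad\{\forall_L,\forall_R,\forall_{LR}\},\qquad\{\exists_L,\exists_R,\exists_{LR}\}.$$
*For every other $G$, safety is undecidable and FCM is incomplete.*

**Proof.** The four positive cases follow from Theorem 2 and Propositions 3 and 4. Any other $G$ contains kinds $\forall_X$ and $\exists_Y$ with $(X,Y)\notin\{(L,L),(R,R)\}$. Up to mirror symmetry, $X\in\{L,LR\}$ and $Y\in\{R,LR\}$. Proposition 5 applies with $\mathrm{none}(J)=\forall_X(Q\setminus J)$ and $\mathrm{some}(J)=\exists_YJ$. $\Box$

## 6 Related work

The encodings and the passage from finite monoids to countermodels are due to Lisitsa [20]. He also proved absolute completeness for lossy channel systems [21], and relative completeness for tree systems and term rewriting [22, 23]. Kostyukov, Mordvinov and Fedyukovich [19] use finite models to obtain regular invariants for Horn clauses. In [21] the subword order is applied to configurations. In Theorem 2 it is applied to columns, and Theorem 1 is needed to return to configurations.

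Other general methods also come with conditional guarantees. The learning procedure of Chen, Hong, Lin and Rümmer [9] terminates when the reachability set is regular, which can fail for one-way systems. Esparza, Raskin and Welzel [16] and Czerner et al. [10] decide whether invariants from a prescribed family suffice. View abstraction [2] is complete for a class of well quasi-ordered systems. Our completeness results assert that a regular invariant exists, so they also apply to any procedure that searches exhaustively for one.

Columns, and quotients of automata whose states are columns, are classical tools for computing transitive closures of transducers [4, 7, 12]. The first half of Theorem 1 uses this idea, with a quotient determined by an invariant of the transpose. It is also close to the construction by which Czerwiński et al. [11] turn an invariant of a product of well-structured systems into a regular separator. Here the separator must in addition be closed under $r$. We have not found the equivalence of Theorem 1, or the decidability of safety for one-way systems, in the literature.

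The connection between asynchronous observation and lossy channels appears, for fixed acyclic networks, in the work of Atig, Bouajjani and Touili [5]. Guillou, Mascle and Waldburger [17] simulate a lossy channel by a chain of agents to prove $\mathbf F_{\omega^\omega}$-hardness for broadcast networks with registers. Section 3 follows the same general plan with finite-state processes and global conditions. Blondin et al. [6] study population protocols over ordered agents, a related model based on pairwise interactions.

Some cases of Corollary 1 are known. Purely universal and purely existential guards have long been known to be decidable in unordered systems [14]. For the corresponding arrays monotonic abstraction is exact, so these two cases also follow from [20]. Undecidability for unrestricted combinations of guards goes back to Emerson and Namjoshi [15]. Proposition 5 adapts the usual counter simulation to weaker tests. Propositions 3 and 4 are standard well quasi-order arguments, and the use of the subword order on automaton runs in Proposition 3 appears in Zetzsche [28]. The new parts of the classification are the one-way case and the proof that the list of decidable cases is exhaustive.

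## 7 Conclusion

For one-way length-preserving regular systems, safety alone guarantees a finite countermodel, although the reachability set may be non-regular and the smallest countermodels have no multiply-recursive size bound. For arrays with upward-closed bad sets and guards from classes closed under quotients and inverse morphisms, FCM is complete exactly where safety is decidable.

Cases (a) and (b) of the dichotomy hold for arbitrary regular bad sets, while our proof of case (c) uses upward closure. We leave open the classification of two-sided open guards with arbitrary regular bad sets. Theorem 1 also allows a model finder to work on the transposed instance without loss of proving power. Whether this helps in practice remains to be tested.
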